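# Sharp constants for online regression: convex drift constraints and implications for Lipschitz and Sobolev classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting a bounded sequence as well as the best slowly drifting signal is a basic problem of online learning. We determine its minimax squared-loss regret, including the leading constant, for every symmetric convex measure of drift. With horizon $n$ and drift of scale $\delta$, the regret is $(K+o(1))\,n\delta^{2/3}$, where $K$ is given by an explicit one-dimensional variational problem. The proof rests on an exact identity for sup-convolutions of concave functions, which also yields a forecaster attaining the bound.

We then turn to online nonparametric regression on an equispaced design, with adversarial labels revealed in an adversarial order. We find the sharp constant for every first-order Sobolev ball, $1\le p\le\infty$. In particular, the minimax regret against $L$-Lipschitz functions is $(1+o(1))(4L^2n)^{1/3}$.

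## 1 Introduction

In non-stationary prediction, a forecaster is compared with the best sequence of predictions that does not move too much (Herbster and Warmuth, 2001; Zinkevich, 2003). Movement can be measured by the largest increment, the sum of squared increments, the total variation, or another convex function of the increments. If time is read as a covariate, the same problem is online regression against a Lipschitz or Sobolev ball (Vovk, 2007; Hazan and Megiddo, 2007).

The difficulty of this task is measured by the *minimax regret*, the smallest excess loss that can be guaranteed for all label sequences. For squared loss and the classes above, its order is $n^{1/3}$, in some cases up to logarithmic factors (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015; Baby and Wang, 2021).

The order alone does not separate these classes from one another, or adversarial labels from stochastic ones. That requires the leading constant, and the available methods for finding it depend on quadratic structure. In statistics, Pinsker (1980) found the constant for ellipsoids. In online learning, Takimoto and Warmuth (2000) solved the game against a constant comparator, and Koolen et al. (2015) solved it for quadratic drift penalties. Their value functions stay quadratic under backward induction. For other penalties the state of the game is an entire concave function.

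More recently, Mourtada (2023) expressed the regret of a related game, Gaussian density forecasting under log loss, through the intrinsic volumes of the comparator class. These volumes are known for a few special classes (Gao and Vitale, 2001; Kabluchko and Zaporozhets, 2016), but not for a general drift constraint.

Our first contribution is the sharp constant for every symmetric convex drift constraint. We exhibit a family of potentials, indexed by a function of one variable, on which the comparator's dynamic program acts by an explicit linear map. The same family gives both the forecaster and the matching lower bound.

Our second contribution carries the result over to regression with an adversarial order of presentation. It gives an online counterpart of Pinsker's theorem for all first-order Sobolev balls. It also shows that, for Lipschitz functions, adversarial labels cost at least $4/3$ times as much as well-specified noise.

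## 2 Minimax regret result

In round $t=1,\dots,n$, a forecaster predicts $x_t\in[-1,1]$ and then sees $y_t\in[-1,1]$. A *drift cost* is an even, convex, lower semicontinuous function $c:\mathbb R\to[0,\infty]$ with $c(0)=0$ and $c\not\equiv0$. For $\delta>0$, define

$$\Theta_n=\Big\{\theta\in[-1,1]^n:\ \sum_{t=1}^{n-1}c\Big(\frac{\theta_{t+1}-\theta_t}{\delta}\Big)\le n\Big\},$$

$$R_n(c,\delta)=\inf_{\text{forecasters}}\ \sup_{y}\ \sup_{\theta\in\Theta_n}\ \sum_{t=1}^n\big[(y_t-x_t)^2-(y_t-\theta_t)^2\big].$$

For example, taking $c=0$ on $[-1,1]$ and $c=\infty$ elsewhere gives the constraint $|\theta_{t+1}-\theta_t|\le\delta$.

The constant is expressed through the conjugate $h(u)=\sup_d\{ud-c(d)\}$. Put

$$\lambda=\sup\{u:h(u)<\infty\}\in(0,\infty],\qquad a=h'(0+),\qquad U(u)=uh'(u)-h(u),$$

with $U=\infty$ beyond $\lambda$. Let $\nu$ be the measure on $[0,\lambda)$ with an atom of mass $a$ at $0$ and density $U(u)/u^2$ elsewhere. Equivalently, $\nu([0,u])=h(u)/u$. For $\alpha>0$, write $\omega(u)=(1+\alpha u)e^{-\alpha u}$ and

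$$\mathcal E_c(\alpha)=\inf_\eta\Big\{\int_0^\lambda\frac{\omega^2\,\eta'^2}{u^2}\,du+2\int_{[0,\lambda)}\omega^2\eta^2\,d\nu\Big\}.\tag{1}$$

The infimum is over Lipschitz $\eta$ with $\eta(0)=1$ and compact support in $[0,\lambda)$. The function $\mathcal E_c$ is finite and nonincreasing. Hence there is a unique $\alpha(c)\ge0$ such that $\mathcal E_c(\alpha)>\alpha^3$ for $\alpha<\alpha(c)$ and $\mathcal E_c(\alpha)<\alpha^3$ for $\alpha>\alpha(c)$.

**Theorem 1.** *Fix a drift cost $c$. If $\delta=\delta_n\to0$ and $n\delta^{2/3}/\log(1/\delta)\to\infty$, then*

$$R_n(c,\delta)=(K(c)+o(1))\,n\delta^{2/3},\qquad K(c)=\inf_{\gamma>0}\big\{\alpha(\gamma c)^2+2\gamma\big\}.$$

**Remark 1.** The lower bound uses only labels $\pm1$ and also holds for randomized forecasters. Given $\delta$ and any target constant above $K(c)$, the forecaster in the proof does not need to know $n$.

**Remark 2.** For log loss against the binary models $e^{\theta_ty}/(2\cosh\theta_t)$, $\theta\in\Theta_n$, the minimax regret is $(K(c)/2+o(1))\,n\delta^{2/3}$.

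**Remark 3.** For Gaussian log loss with $c$ as a penalty, the method gives the exact minimax value and strategy at every finite horizon. See Proposition 7.

### 2.1 Proof of Theorem 1 (and Remark 2)

We track the best score of a comparator as a function of its current position, and summarize this function by a potential.

Call $F:\mathbb R\to[-\infty,\infty)$ a *profile* if it is concave, upper semicontinuous, not identically $-\infty$, and tends to $-\infty$ at $\pm\infty$. One move of the comparator turns $F$ into the profile

$$(S_cF)(\theta)=\sup_d\{F(\theta-d)-c(d)\}.$$

Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it is even and Lipschitz and $\chi(u):=\psi(u)-u\psi'(u)$ is bounded. Since $(\psi/u)'=-\chi/u^2$, the limit $\psi^\infty=\lim_{u\to\infty}\psi(u)/u$ exists. If the domain of $F$ has endpoints $\theta_-\le\theta_+$, define

$$H_\psi(F)=\int_{\theta_-}^{\theta_+}e^{F}\,\psi(F')\,d\theta+\psi^\infty\big(e^{F(\theta_-)}+e^{F(\theta_+)}\big),$$

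where an infinite endpoint contributes zero. Such integrals are familiar from the surface area and moment measures of log-concave functions (Colesanti and Fragalà, 2013; Cordero-Erausquin and Klartag, 2015). For $\psi(u)=|u|$, the potential is the total variation of $e^F$, namely $2e^{\max F}$.

The key lemma is proved in Appendix A.

**Lemma 2.** *For every profile $F$, drift cost $c$ and admissible $\psi$, we have $H_\psi(S_cF)=H_{\tilde\psi}(F)$, where $\tilde\psi$ is the admissible function*

$$\tilde\psi(v)=\psi(v)+|v|\Big(a\,\psi(0)+\int_0^{|v|}\chi(u)\,\frac{1-e^{-U(u)}}{u^2}\,du\Big).$$

The next lemma, proved in Appendix C, supplies the functions $\psi$. Let $c_D$ equal $c$ on $[-D,D]$ and $\infty$ elsewhere, and let $\nu_D$ be its measure.

**Lemma 3.** *Let $\alpha>0$ with $\alpha\ne\alpha(c)$. There exist*

- *a convex admissible $\psi$ with Lipschitz derivative, $\psi(0)=1$, $\psi^\infty>0$ and $\chi\ge0$, and*
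- *a continuous, eventually constant $N:[0,\infty)\to[0,\infty)$,*

*such that $\rho(v):=\alpha^2\psi(v)-2|v|N(|v|)$ is nonnegative and the following hold.*

*(a) If $\alpha>\alpha(c)$, then $\chi$ has compact support in $(-\lambda,\lambda)$, $N(u)=\int_{[0,u]}\chi\,d\nu$, and $\psi''\le\rho$ almost everywhere.*

*(b) If $\alpha<\alpha(c)$, then $\psi''=\rho$, and $N(u)\le\int_{[0,u\wedge u_0]}\chi\,d\nu_D$ for some $u_0<\infty$ and some $D>0$ with $c(D)<\infty$.*

For small $\varepsilon>0$, write $H$ for the potential of $u\mapsto\psi(\varepsilon u)$. Write $S$ for the move with cost $\varepsilon^2c(d/\varepsilon^3)$ in case (a), and with cost $\varepsilon^2c_D(d/\varepsilon^3)$ in case (b). Convexity and $\chi\ge0$ give $\max(1,\psi^\infty|v|)\le\psi(v)\le1+\psi^\infty|v|$. Therefore

$$2\varepsilon\psi^\infty e^{\max F}\le H(F)\le(\theta_+-\theta_-+2\varepsilon\psi^\infty)\,e^{\max F}.\tag{2}$$

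Restricting $F$ to a closed subinterval of its domain cannot increase $H$. Indeed, a discarded tail contributed at least $\varepsilon\psi^\infty$ times the variation of $e^F$ on it, and this pays for the new endpoint term.

**Lemma 4.** *Let $F$ be a profile with compact domain. The $o(1)$ terms below refer to $\varepsilon\to0$ and are uniform in $F$ and $f$.*

*(a) Let $\alpha>\alpha(c)$, and let $f$ be a random smooth concave function with $\mathbb Ee^{f(\theta)}=1$ for all $\theta$. Suppose that, under the law tilted by $e^{f(\theta)}$, the variable $\xi=f'(\theta)$ satisfies $\mathbb E\xi=0$, $\mathbb E\xi^2\le1$ and $\mathbb E|\xi|^3\le2$. Then*
$$\mathbb E\,H(S(F+f))\le e^{\varepsilon^2(\alpha^2/2+o(1))}H(F).$$

*(b) Let $\alpha<\alpha(c)$, and let $f(\theta)=\theta y-\theta^2/2$ for a uniform sign $y$. If the domain of $F$ lies in $[-\varepsilon^{2/3},\varepsilon^{2/3}]$, then*
$$\mathbb E\,H(S(F+f))\ge e^{\varepsilon^2(\alpha^2/2-o(1))}H(F).$$

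*Proof.* The conjugate of $\varepsilon^2c(d/\varepsilon^3)$ is $\varepsilon^2h(\varepsilon u)$. By Lemma 2, $H(S(F+f))$ is the potential of $u\mapsto\psi^*(\varepsilon u)$ evaluated at $F+f$, where

$$\psi^*(v)=\psi(v)+|v|\Big(\varepsilon^2a+\int_0^{|v|}\chi(u)\frac{1-e^{-\varepsilon^2U(u)}}{u^2}\,du\Big).$$

In case (b), $a$ and $U$ are those of $c_D$. Put $B(v)=|v|N(|v|)$, so that $\rho/2+B=\alpha^2\psi/2$. Both $B$ and $\rho$ are uniformly continuous. Thus, for every $\tau>0$, they change by at most $\tau+C_\tau|s|$ over a step of length $|s|$.

(a) We have $\psi^*\le\psi+\varepsilon^2B$. Under the tilted law, Taylor's formula and the moment bounds give, uniformly in $v$,

$$\mathbb E\psi(v+\varepsilon\xi)\le\psi(v)+\tfrac12\varepsilon^2(\rho(v)+o(1)),\qquad\mathbb EB(v+\varepsilon\xi)=B(v)+o(1).$$

Since $\psi\ge1$, it follows that

$$\mathbb E\big[e^{f(\theta)}\psi^*(v+\varepsilon f'(\theta))\big]\le\big(1+\varepsilon^2(\alpha^2/2+o(1))\big)\psi(v).\tag{3}$$

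Set $v=\varepsilon F'(\theta)$, multiply by $e^{F(\theta)}$ and integrate. For the endpoint terms, divide (3) by $v$ and let $v\to\infty$.

(b) Dominated convergence on $[0,u_0]$ gives $\psi^*(v)\ge\psi(v)+\varepsilon^2B(v)-o(\varepsilon^2)|v|$. For $|\theta|\le\varepsilon^{2/3}$,

$$\mathbb Ee^{f(\theta)}=e^{-\theta^2/2}\cosh\theta=1+O(\varepsilon^{8/3}).$$

Under the tilted law, $\xi=y-\theta$ is bounded, has mean $\tanh\theta-\theta=O(\varepsilon^2)$, and has second moment $1+o(1)$. Moreover $\psi''=\rho$, the derivative $\psi'$ is bounded, and both $\rho(v)$ and $|v|$ are $O(\psi(v))$. The same expansion therefore gives (3) with the inequality reversed, and we conclude as before. ∎

For the rest of the proof of Theorem 1, let $\varepsilon=\delta^{1/3}$.

**Upper bound.** Fix $\gamma>0$ and $\alpha>\alpha(\gamma c)$, and apply the lemmas to $\gamma c$. Suppose first that the labels are $\pm1$. For $x\in[-1,1]$, define

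$$f^{x,y}(\theta)=(\theta-x)y-\log\big(\cosh(\theta-x)+x\sinh(\theta-x)\big).$$

If $y$ is a sign with mean $x$, then $e^{f^{x,y}(\theta)}$ is a likelihood ratio, and the derivative of $f^{x,y}$ is $y$ minus its tilted mean. So Lemma 4(a) applies. Hoeffding's lemma gives

$$f^{x,y}(\theta)\ge(\theta-x)(y-x)-\tfrac12(\theta-x)^2=\tfrac12\big[(y-x)^2-(y-\theta)^2\big].\tag{4}$$

Let $F_1$ be $0$ on $[-1,1]$ and $-\infty$ elsewhere. Let $F_{t+1}$ be the restriction of $S(F_t+f^{x_t,y_t})$ to $[-1,1]$.

We choose $x_t$ by defensive forecasting (Vovk et al., 2005). The functions $A_\pm(x)=H(S(F_t+f^{x,\pm1}))$ are continuous, by Lemma 2 and dominated convergence. For every $x$,

$$\tfrac{1+x}2A_+(x)+\tfrac{1-x}2A_-(x)\le e^{\varepsilon^2(\alpha^2/2+o(1))}H(F_t).$$

If $A_+=A_-$ somewhere, let $x_t$ be such a point. Otherwise take $x_t=1$ if $A_+>A_-$ throughout, and $x_t=-1$ if $A_->A_+$ throughout. In every case, both $A_+(x_t)$ and $A_-(x_t)$ are at most the right-hand side.

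Iterating and using (2), we get

$$\max F_{n+1}\le n\varepsilon^2(\alpha^2/2+o(1))+O(\log(1/\varepsilon)).$$

By construction, $\max F_{n+1}\ge\sum_tf^{x_t,y_t}(\theta_t)-\gamma n\varepsilon^2$ for every $\theta\in\Theta_n$. By (4), the regret is at most $(\alpha^2+2\gamma+o(1))n\varepsilon^2$.

For labels in $[-1,1]$, let $Y_t$ be independent signs with means $y_t$. Predict the expectation of the above forecaster's prediction on $Y_1,\dots,Y_{t-1}$. The regret of a round is convex in $x$ and affine in $y$, so Jensen's inequality preserves the bound. Optimizing over $\alpha$ and $\gamma$ gives $\limsup R_n/(n\varepsilon^2)\le K(c)$.

We record one more consequence of this recursion. Let $f_1,\dots,f_n$ be independent and satisfy the assumptions of Lemma 4(a). For fixed $\sigma>0$, as $\varepsilon\to0$,

$$\log\mathbb E\exp\max_{\theta\in[-\sigma,\sigma]^n}\Big\{\sum_tf_t(\theta_t)-\gamma\varepsilon^2\sum_tc\Big(\frac{\theta_{t+1}-\theta_t}{\varepsilon^3}\Big)\Big\}\le n\varepsilon^2\Big(\frac{\alpha^2}2+o(1)\Big)+O\Big(\log\frac1\varepsilon\Big).\tag{5}$$

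**Lower bound.** For a bounded set $\Theta$ of paths and independent uniform signs $y_t$, put

$$V(y)=\sup_{\theta\in\Theta}\sum_t(\theta_ty_t-\theta_t^2/2),\qquad\mathcal W(\Theta)=\mathbb Ee^{V(y)}.$$

The functional $\mathcal W$ is monotone, subadditive under unions, and multiplicative under Cartesian products.

Take $\Theta=\Theta_n$ and draw the labels from the law with density $e^V/\mathcal W(\Theta_n)$ relative to the uniform law. Let $\mu_t$ be the conditional mean of $y_t$ given the past. Under this law, Pinsker's inequality and the chain rule for relative entropy show that every forecaster satisfies

$$\mathbb E\sum_t(x_ty_t-x_t^2/2)\le\mathbb E\sum_t\mu_t^2/2\le\mathbb EV-\log\mathcal W(\Theta_n).$$

Hence $R_n\ge2\log\mathcal W(\Theta_n)$. Let $r=\liminf\log\mathcal W(\Theta_n)/(n\varepsilon^2)$, which is finite by the upper bound. It remains to prove $r\ge K(c)/2$.

*Step 1: replacing the constraint by a penalty.* By the assumption on $\delta$, we can choose $m$ with

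$$m/n\to0,\qquad m\varepsilon^2/\log(1/\varepsilon)\to\infty,\qquad m\le\varepsilon^{-9/4}.$$

Let $P(b)$ be the set of paths in $[-1,1]^{2m}$ that start and end at $0$ and satisfy $\sum_tc((\theta_{t+1}-\theta_t)/\delta)\le2mb$. Pass to a subsequence that attains $r$ and along which

$$\frac{\log\mathcal W(P(b))}{2m\varepsilon^2}\to W(b)\in[0,\infty]\quad\text{for every rational }b\ge0.$$

Concatenate $\lfloor n/(2m)\rfloor$ such blocks and pad with zeros. This shows that $\sum_i\pi_iW(b_i)\le r$ for every finite convex combination with $\sum_i\pi_ib_i<1$. In particular, each $W(b)$ is finite.

Separate the convex hull of the points $(b,W(b))$ from the quadrant $\{b<1,\ w>r\}$. The separating line is not vertical, because $b=0$ is allowed. So there is $\gamma_0\ge0$ with

$$W(b)-\gamma_0b\le r-\gamma_0\quad\text{for all rational }b\ge0.\tag{6}$$

*Step 2: one block.* Fix $\gamma>\gamma_0$. We claim that

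$$\sup_b\{W(b)-\gamma b\}\ge\alpha(\gamma c)^2/2.\tag{7}$$

This is trivial if $\alpha(\gamma c)=0$. Otherwise take $0<\alpha<\alpha(\gamma c)$ and apply part (b) of the lemmas to $\gamma c$.

Let $F_1$ be $0$ at the origin and $-\infty$ elsewhere, and let $F_{t+1}=S(F_t+f_t)$ with $f_t(\theta)=\theta y_t-\theta^2/2$. For $t\le m+1$, the domain of $F_t$ lies within $mD\varepsilon^3\le\varepsilon^{2/3}$ of the origin, once $\varepsilon$ is small. Lemma 4(b) and (2) give

$$\log\mathbb Ee^{\max F_{m+1}}\ge m\varepsilon^2(\alpha^2/2-o(1)).$$

Here $\max F_{m+1}$ is the maximum of

$$\sum_{t\le m}f_t(\theta_t)-\gamma\varepsilon^2\sum_{t<m}c\big((\theta_{t+1}-\theta_t)/\delta\big)$$

over paths with $\theta_1=0$ and increments at most $D\delta$ in absolute value.

Fix a rational $\tau>0$. Classify these paths by an interval of length $D\delta$ containing $\theta_m$, and by the multiple $b$ of $\tau$ for which $m^{-1}\sum_tc((\theta_{t+1}-\theta_t)/\delta)\in[b-\tau,b)$. There are $O(m)$ classes, and $b\le c(D)+\tau$. By subadditivity, some class $\Theta^*$ satisfies

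$$\log\mathcal W(\Theta^*)\ge m\varepsilon^2\big(\alpha^2/2+\gamma(b-\tau)-o(1)\big).$$

Follow any path of $\Theta^*$ by the time reversal of any other. Since $c$ is even, the result has total cost at most $2mb+c(D)$, so it lies in $P(b+\tau)$ for large $m$. Hence $\mathcal W(P(b+\tau))\ge\mathcal W(\Theta^*)^2$.

Some value of $b$ occurs infinitely often, and for it $W(b+\tau)-\gamma(b+\tau)\ge\alpha^2/2-2\gamma\tau$. Letting $\tau\to0$ and $\alpha\uparrow\alpha(\gamma c)$ proves (7).

Together, (6) and (7) give

$$r\ge\alpha(\gamma c)^2/2+\gamma_0\ge K(c)/2-(\gamma-\gamma_0).$$

Letting $\gamma\downarrow\gamma_0$ completes the proof of Theorem 1.

For Remark 2, the minimax regret equals $\log\mathbb E\exp\max_{\theta\in\Theta_n}\sum_t(\theta_ty_t-\log\cosh\theta_t)$, with uniform signs $y_t$ (Shtarkov, 1987). The upper bound follows from (5). The quantity is at least $\log\mathcal W(\Theta_n)$, because $\log\cosh\theta\le\theta^2/2$. ∎

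## 3 Consequences for online regression

In regression, the labels need not arrive in the order of the covariate. We use the fixed-design protocol of Kotłowski et al. (2016). The design points $1/n,2/n,\dots,1$ are known. In each round an adaptive adversary selects an unlabeled point, the learner predicts, and a label in $[-1,1]$ is revealed. Squared-loss regret is measured against

$$\mathcal F_p(L)=\big\{\theta:[0,1]\to[-1,1]\text{ absolutely continuous}:\ \|\theta'\|_{L^p}\le L\big\}.$$

The recursion of Section 2 does not apply to an arbitrary order. We show that the constant is nevertheless unchanged.

**Theorem 5.** *Fix $p\in[1,\infty]$ and $L>0$. The minimax regret against $\mathcal F_p(L)$ is $(K_p+o(1))(L^2n)^{1/3}$, where*

$$K_\infty=2^{2/3},\qquad K_p=3\Big(\frac{p\,\alpha_p^2}{3p-2}\Big)^{1-\frac2{3p}}\quad\text{with }\alpha_p=\alpha(|\cdot|^p/p)\text{ for }p<\infty.$$

*Moreover, $\alpha_2=1$ and $\alpha_1\tanh\alpha_1=1$. Thus $K_\infty\approx1.587$, $K_2\approx1.890$ and $K_1\approx3.387$.*

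*Proof.* Let $\delta=L/n$ and $c(d)=|d|^p$, read as the constraint $|d|\le1$ when $p=\infty$. By Jensen's inequality and linear interpolation, the restriction of $\mathcal F_p(L)$ to the design is exactly $\Theta_n$. The adversary may go from left to right, so Theorem 1 gives the lower bound with constant $K(c)$.

For the upper bound we need a comparison lemma, proved in Appendix C. Throughout, $Z$ and $Z_j$ are independent standard Gaussians.

**Lemma 6.** *Let $M>1$ and $\tau=M/(M-1)$. Let $\xi$ be independent of $Z$, with $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for all $s\in\mathbb R$. Then, for every convex $G$,*
$$\mathbb EG(\xi+\sqrt M\,Z)\le\mathbb EG(\sqrt{M+\tau}\,Z).$$

Fix $M$ and an integer $k$. Split the design into cells of $k$ consecutive points, padding the last cell with points that are never queried. For $\theta\in\Theta_n$, let $\vartheta_j$ be its value at the first point of cell $j$. Replacing $\theta$ by $\vartheta_j$ on each cell $j$ changes its loss by at most

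$$4k\sum_t|\theta_{t+1}-\theta_t|=O(kn\delta)=o(n\delta^{2/3}).$$

Suppose that after $t$ rounds cell $j$ has $r_j$ unqueried points, and let $j(s)$ be the cell queried in round $s$. Put $v_j=M+\tau r_j$ and $\zeta_j=\vartheta_j/\tau$, and define

$$\Phi_t=\mathbb E\exp\sup_{\theta\in\Theta_n}\Big\{\sum_{s\le t}\frac{(y_s-x_s)^2-(y_s-\vartheta_{j(s)})^2}{2\tau}+\sum_j\Big(\sqrt{v_j}\,Z_j\zeta_j-\frac{v_j\zeta_j^2}2\Big)\Big\}.$$

Moving the supremum outside the expectation shows that the regret against every $\vartheta$ is at most $2\tau\log\Phi_n$.

Suppose the next query is in cell $j$ and the prediction is $x$. By the Gaussian shift formula, replacing $\zeta_j$ by $\zeta_j-x/\tau$ in the $j$th Gaussian term leaves $\Phi_t$ unchanged. Let $G(z)$ be the expression for $\Phi_t$ with that term replaced by

$$z(\zeta_j-x/\tau)-\tfrac12v_j(\zeta_j-x/\tau)^2.$$

The function $G$ is convex. The new round adds $(y-x)(\zeta_j-x/\tau)-\tfrac\tau2(\zeta_j-x/\tau)^2$ to the exponent and lowers $v_j$ by $\tau$. Therefore

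$$\Phi_t=\mathbb EG(\sqrt{v_j}\,Z),\qquad\Phi_{t+1}=\mathbb EG\big(y-x+\sqrt{v_j-\tau}\,Z\big).$$

Since $v_j-\tau\ge M$, Hoeffding's lemma and Lemma 6 show that $\mathbb E\Phi_{t+1}\le\Phi_t$ when $y$ is a sign with mean $x$. Choose $x$ by the continuity argument of Section 2.1. Then $\Phi_{t+1}\le\Phi_t$ for $y=\pm1$, and by convexity for all $y\in[-1,1]$.

It remains to bound $\Phi_0$. Put $\sigma=\sqrt{M+\tau k}/\tau$ and $\varepsilon^3=\sigma k\delta$. The paths $\bar\theta=\sigma\vartheta$ lie in $[-\sigma,\sigma]^{\lceil n/k\rceil}$, and Jensen's inequality gives

$$\sum_jc\big((\bar\theta_{j+1}-\bar\theta_j)/\varepsilon^3\big)\le n/k.$$

The functions $f_j(\theta)=Z_j\theta-\theta^2/2$ satisfy the assumptions of Lemma 4(a). By (5), for $\alpha>\alpha(\gamma c)$,

$$2\tau\log\Phi_0\le\tau\,(\sigma^2/k)^{1/3}\,(\alpha^2+2\gamma+o(1))\,n\delta^{2/3}.$$

Let $k\to\infty$ and then $M\to\infty$, and optimize over $\alpha$ and $\gamma$. This gives the upper bound with constant $K(c)$.

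Finally, we evaluate $K(c)$. For $p=\infty$, the measure $\nu$ is a unit atom at $0$ and $\lambda=\infty$. Thus $\mathcal E_c\equiv2$ and $\gamma c=c$, so $K(c)=2^{2/3}$.

For $1<p<\infty$ and $q=p/(p-1)$, the cost $\gamma|d|^p/p$ has $d\nu=\gamma^{1-q}u^{q-2}du/p$. For $p=1$ it has $\nu=0$ and $\lambda=\gamma$. In both cases, rescaling $u$ in (1) gives $\alpha(\gamma|\cdot|^p/p)=\gamma^{-1/(3p-2)}\alpha_p$. Hence

$$K(c)=\inf_{\gamma>0}\big\{\alpha_p^2\,\gamma^{-2/(3p-2)}+2\gamma/p\big\}=K_p.$$

The values of $\alpha_1$ and $\alpha_2$ are verified in Appendix C. ∎

**Remark 4.** A single learner attains these constants for all $p$ and $L$. Take the learners that are minimax, to within $1$, for the parameters $1/p'\in\{0,1/n,\dots,1\}$ and $L'\in\{1/n,\dots,n\}$. Exponential weights over them costs $O(\log n)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). On the design, one of these classes lies between $\mathcal F_p(L)$ and $\mathcal F_p(n^{1/n}(L+1/n))$.

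**Remark 5.** Well-specified labels are strictly easier. Let $p\ge2$, and suppose independent labels with means $\theta\in\Theta_n$ arrive from left to right. Predict the average of past labels with weights proportional to $(1-\beta)^{t-s}$.

For $t\ge2$, the variance is at most $\beta/(2-\beta)+2/(t-1)$. The bias is at most $\sum_{s<t}(1-\beta)^{t-1-s}|\theta_{s+1}-\theta_s|$, so by Young's inequality the squared biases sum to at most $L^2/(n\beta^2)$. With $\beta=(2L/n)^{2/3}$, the cumulative excess risk is at most $(\tfrac34+o(1))(4L^2n)^{1/3}$. Since $K_p\ge K_\infty$, the adversarial minimax regret is larger by a factor of at least $4/3-o(1)$.

### 3.1 Comparison with previous results for online regression

Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015) obtain the optimal exponent for far more general classes, and they allow arbitrary covariates. Their chaining arguments do not identify a leading constant. For total variation, the bounds of Baby and Wang (2021) and Zhang et al. (2025) cover more general losses but carry logarithmic factors.

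Koolen et al. (2015) solve the quadratically penalized game exactly, also for vector labels. The left-to-right case $p=2$ is the constrained form of their problem. We know of no published sharp constant for the bounded-label game under a non-quadratic drift constraint.

In geometry, Kabluchko and Zaporozhets (2016) show that the $j$th intrinsic volume of the $1$-Lipschitz functions on $[0,1]$ vanishing at $0$ is $\pi^{j/2}/\Gamma(3j/2+1)$. Combined with Mourtada (2023), this gives the log-loss constant $2^{-1/3}$ in Gaussian white noise, which agrees with $K_\infty/2$. That calculation is specific to the Lipschitz ball and does not concern bounded adversarial labels.

## 4 Discussion

Several questions remain open. Theorem 5 assumes a known design. If the adversary may place covariates freely, our lower bound still holds, but we do not know whether it is sharp. Our results also leave open the exact minimax risk for well-specified Lipschitz regression, for which Remark 5 gives only an upper bound.

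Lemma 2 uses the fact that the comparator's state is a single number. Vector labels and higher-order smoothness lead to profiles in several variables. We expect that their potentials must involve minors of the Hessian as well as the gradient, but we have not worked this out.

## A Proof of key lemma

*Proof of Lemma 2.* We sort the variation of $e^F$ by the slope of $F$. For $u\ge0$, put

$$E_F(u)=\int_{|F'|>u}e^F|F'|\,d\theta+e^{F(\theta_-)}+e^{F(\theta_+)}.$$

Then $E_F(0)=2e^{\max F}$. Let $\ell_F$ be the length of the set of maximizers of $F$. For $v\ne0$,

$$\psi(v)=|v|\Big(\psi^\infty+\int_{|v|}^\infty\frac{\chi(u)}{u^2}\,du\Big).$$

Substitute this into $H_\psi$. Fubini's theorem applies because $\chi$ is bounded and $e^F$ is integrable, and it gives

$$H_\psi(F)=\Big(\psi^\infty+\frac{\psi(0)\,\ell_F}2\Big)E_F(0)+\int_0^\infty\frac{\chi(u)}{u^2}\big(E_F(0)-E_F(u)\big)\,du.\tag{8}$$

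Let $F^\circ(u)=\sup_\theta\{F(\theta)-u\theta\}$. At an interior point $u$ of its domain where $F^\circ$ is differentiable, the supremum is attained at the unique point $\theta_u=-(F^\circ)'(u)$. For such $u$, set

$$T_F(u)=e^{F(\theta_u)}=\exp\{F^\circ(u)-u(F^\circ)'(u)\}.$$

Set $T_F(u)=0$ where $F^\circ(u)=\infty$.

For $u>0$ of the first kind, $F'>u$ holds exactly to the left of $\theta_u$, up to a null set. Hence

$$\int_{F'>u}e^FF'\,d\theta+e^{F(\theta_-)}=T_F(u).$$

If $F^\circ(u)=\infty$, then $\theta_-=-\infty$ and $F'\le u$ everywhere, so both sides vanish. Negative slopes are treated in the same way. Thus $E_F(u)=T_F(u)+T_F(-u)$ for almost every $u>0$.

Since $(S_cF)^\circ=F^\circ+h$ and $h$ is even, we obtain

$$E_{S_cF}(u)=e^{-U(u)}E_F(u)\quad\text{for almost every }u>0.$$

Also $\max S_cF=\max F$. Since $\{c=0\}=[-a,a]$, we have $\ell_{S_cF}=\ell_F+2a$. By (8),

$$H_\psi(S_cF)-H_\psi(F)=a\,\psi(0)E_F(0)+\int_0^\infty\chi(u)\frac{1-e^{-U(u)}}{u^2}E_F(u)\,du.$$

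The integral converges absolutely, because $U(u)/u^2$ is integrable near $0$. Inserting the definition of $E_F$ and exchanging integrals identifies the right-hand side with $H_{\tilde\psi-\psi}(F)$.

Finally, $\tilde\psi$ is Lipschitz because $U(u)/u\le h'(u)$ is bounded near $0$, and $\tilde\psi-u\tilde\psi'=e^{-U}\chi$ is bounded. ∎

## B An exact formula for Gaussian log loss

Suppose the forecaster announces densities $q_t$ for real labels. With $\phi$ the standard normal density, define its regret as

$$-\sum_t\log q_t(y_t)-\min_{\theta\in\mathbb R^n,\ |\theta_1|\le1}\Big\{-\sum_t\log\phi(y_t-\theta_t)+\sum_{t<n}c(\theta_{t+1}-\theta_t)\Big\}.$$

Let $\psi_0(u)=|u|/2$ and $\psi_{j+1}(u)=\mathbb E\tilde\psi_j(u+Z)$. Let $F_1$ be $0$ on $[-1,1]$ and $-\infty$ elsewhere, and let $F_{t+1}=S_c(F_t+f_t)$ with $f_t(\theta)=\theta y_t-\theta^2/2$.

**Proposition 7.** *For every $n$ and every drift cost $c$, the minimax regret is $\log(2\psi_n(0)+2\psi_n^\infty)$. It is attained by*

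$$q_t(y_t)=\phi(y_t)\,\frac{H_{\psi_{n-t}}(F_{t+1})}{H_{\psi_{n-t+1}}(F_t)}.$$

*Proof.* Gaussian convolution turns $\chi$ into $\mathbb E[\chi(u+Z)+Z\psi'(u+Z)]$, so every $\psi_j$ is admissible. If $y_t$ is standard normal, then $f_t'(\theta)$ is standard normal under the law tilted by $e^{f_t(\theta)}$. Lemma 2 therefore gives

$$\int\phi(y_t)\,H_{\psi_j}(F_{t+1})\,dy_t=H_{\psi_{j+1}}(F_t).$$

Since $H_{\psi_0}(F)=e^{\max F}>0$, each $q_t$ is a density, and

$$\prod_tq_t(y_t)=\frac{e^{\max F_{n+1}}\prod_t\phi(y_t)}{H_{\psi_n}(F_1)}.$$

So the regret equals $\log H_{\psi_n}(F_1)=\log(2\psi_n(0)+2\psi_n^\infty)$ on every sequence. No joint density exceeds this one everywhere, so the strategy is minimax. It is the normalized maximum likelihood strategy of Shtarkov (1987) for the penalized class. ∎

## C Other supporting lemmas

*Proof of Lemma 3.* The linear Volterra system

$$g(u)=1-\int_0^u\frac{v^2Q(v)}{\omega(v)^2}\,dv,\qquad Q(u)=\alpha^3-2\int_{[0,u]}\omega^2g\,d\nu\tag{9}$$

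has a unique solution on $[0,\lambda)$, and this solution is continuous. Call the expression minimized in (1) the energy of $\eta$. Integration by parts gives, for $T<\lambda$,

$$\int_0^T\frac{\omega^2g'^2}{u^2}\,du+2\int_{[0,T]}\omega^2g^2\,d\nu=\alpha^3-Q(T)g(T).\tag{10}$$

If $g>0$ on $[0,\lambda)$, then integrating $d(Q\eta^2/g)$ gives Picone's identity: the energy of every test function $\eta$ equals

$$\alpha^3+\int_0^\lambda\Big(\frac{\omega\eta'}u+\frac{uQ\eta}{\omega g}\Big)^2du.\tag{11}$$

*From $g$ to $\psi$.* Given $g$, put $\chi=\omega g$ and $N(u)=\int_{[0,u]}\chi\,d\nu$. Define an even $\psi$ by $\psi(0)=1$, $\psi'(0)=0$ and $\psi''=-\chi'/u$ for $u>0$. Then $\psi-u\psi'=\chi$.

Consider any initial interval on which (9) holds. Since $\omega'=-\alpha^2ue^{-\alpha u}$, we have there

$$\psi''=\alpha^2e^{-\alpha u}g+uQ/\omega.\tag{12}$$

Differentiating and using (9),

$$d(\psi''/u)=-\alpha^2\chi u^{-2}\,du-2\chi\,d\nu=d(\alpha^2\psi/u-2N).$$

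So $(\psi''-\alpha^2\psi)/u+2N$ is constant. By (12), its limit at $0$ is $-\alpha^3+Q(0)+2\nu(\{0\})=0$. Thus $\psi''=\rho$ on that interval.

*(a)* Here $\mathcal E_c(\alpha)<\alpha^3$, so by (11), $g$ has a first zero $u_0<\lambda$. On $[0,u_0]$ the function $Q$ is nonincreasing, and $Q(u_0)\ge0$ because $g'(u_0)\le0$. By (12), $\psi''=\rho\ge0$ there.

Redefine $g$ to be zero beyond $u_0$. For $u>u_0$, both $\psi/u$ and $N$ are then constant, so

$$\rho(u)=u\rho(u_0)/u_0\ge0=\psi''(u).$$

Since $\psi''$ is bounded, compactly supported and positive near $0$, the remaining properties follow.

*(b)* Here $\mathcal E_c(\alpha)>\alpha^3$. We claim that there is $D>0$ with $c(D)<\infty$ such that the solution of (9) for $c_D$ has the following property:

(∗) for some $u_0$, we have $Q(u_0)\le0$ and $g>0$ on $[0,u_0]$.

Let $h_D$ be the conjugate of $c_D$. For $T<\lambda$ and $D\ge h'(T+)$, we have $h_D=h$ on $[0,T]$. If the solution for $c$ has property (∗), take $T\in(u_0,\lambda)$ and $D=h'(T+)$. Then $D>0$ because $\nu([0,T])>0$, and $c(D)=TD-h(T)<\infty$.

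Otherwise $Q>0$ as long as $g>0$, so $g$ decreases there. There are three possibilities.

1. *The function $g$ reaches zero or tends to zero.* Take $(g-\tau)_+/(1-\tau)$, continued by zero after it first vanishes. By (10), this is a test function of energy at most $\alpha^3/(1-\tau)^2$. Letting $\tau\to0$ contradicts $\mathcal E_c(\alpha)>\alpha^3$.

2. *The function $g$ stays bounded away from zero and $\lambda=\infty$.* Multiply $g$ by a cutoff that falls linearly from $1$ to $0$ on $[T,T+1]$. By (10) and the decay of $\omega$, the energy is at most $\alpha^3+o(1)$ as $T\to\infty$. This is again a contradiction.

3. *We have $g\ge g_0>0$ and $\lambda<\infty$.* Then $c$ is finite everywhere. Choose $T<\lambda<T'$ with $\alpha^3\int_T^{T'}u^2\omega^{-2}du\le g_0/2$, and take $D\ge h'(T+)$. The solution for $c_D$ satisfies $g\ge g_0/2$ on $[0,T']$ for as long as $Q$ stays positive. If $Q$ stayed positive on all of $[0,T']$, then
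$$0<Q(T')\le\alpha^3-g_0\,\omega(T')^2\,h_D(T')/T'.$$
This fails for large $D$, because $h_D(T')\to\infty$.

The claim follows. Take the first $u_0$ satisfying (∗). If $u_0>0$, let $\nu'$ be the restriction of $\nu_D$ to $[0,u_0]$. If $u_0=0$, let $\nu'$ be an atom of mass $\alpha^3/2$ at $0$. In both cases $\nu'\le\nu_D$.

Now solve (9) with $\nu'$ in place of $\nu$. Then $Q\ge0$ everywhere, and beyond $u_0$ we have $Q=0$ while $g$ is a positive constant. Construct $\psi$ and $N$ from this solution and $\nu'$. By (12), $\psi''=\rho$ is positive, bounded and integrable, which gives all the stated properties. ∎

*The values of $\alpha_1$ and $\alpha_2$.* For $c=|\cdot|$, we have $\nu=0$ and $\lambda=1$. The Cauchy–Schwarz inequality, with its equality case, gives

$$\frac{\alpha^3}{\mathcal E_c(\alpha)}=\int_0^\alpha\frac{t^2e^{2t}}{(1+t)^2}\,dt=\frac12+\frac{e^{2\alpha}(\alpha-1)}{2(\alpha+1)}.$$

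This equals $1$ exactly when $\alpha\tanh\alpha=1$.

For $c(d)=d^2/2$, we have $d\nu=du/2$. At $\alpha=1$, system (9) is solved by $g=e^{u-u^2/2}/(1+u)$ and $Q=e^{-u-u^2/2}$. Then (11) gives $\mathcal E_c(1)\ge1$, and the truncation in case 1 above gives $\mathcal E_c(1)\le1$. Hence $\alpha_2=1$. ∎

Without the added Gaussian, a sub-Gaussian variable is dominated in convex order only by a constant multiple of a Gaussian (van Handel, 2025). Lemma 6 shows that smoothing removes this loss as $M\to\infty$.

*Proof of Lemma 6.* Both variables have mean zero, so it suffices to treat $G(z)=(b+z)_+$. By continuity we may assume $b\ne0$. Let $\phi_v$ be the $N(0,v)$ density and put $J_v(b)=\mathbb E(b+\sqrt vZ)_+$. Then $J_v''=\phi_v$ and $\partial_vJ_v=\phi_v/2$.

Put $s=-b/M$, so that $\phi_M(b+z)\le\phi_M(b)e^{sz}$. Taylor's formula gives

$$\mathbb EJ_M(b+\xi)-J_M(b)=\mathbb E\Big[\xi^2\int_0^1(1-t)\phi_M(b+t\xi)\,dt\Big]\le\phi_M(b)\frac{\mathbb Ee^{s\xi}-1}{s^2}\le\frac{\phi_M(b)}2\int_0^1e^{s^2r/2}\,dr.$$

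The substitution $r=Mv/(M+v)$ maps $[0,\tau]$ onto $[0,1]$, and gives

$$J_{M+\tau}(b)-J_M(b)=\frac12\int_0^\tau\phi_{M+v}(b)\,dv=\frac{\phi_M(b)}2\int_0^1\Big(\frac M{M-r}\Big)^{3/2}e^{s^2r/2}\,dr.$$

The second expression is at least the first. ∎
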